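\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathrsfs,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PX}{\mathcal{P}_X}
\newcommand{\op}{\mathrm{op}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks[3]

\begin{document}
\title{A Note on Universal Approximation Along the Training of Multilayer Neural Networks from Uncorrelated Initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pham and Nguyen showed that every hidden layer of a mean field network remains a universal approximator at all finite training times, if the network starts from a correlated initialization with a property called bidirectional diversity. We ask whether the correlation is needed.

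It is not, once independent Gaussian weights are given a large enough variance. We prove that every hidden layer of a finite network of any depth stays universal under noiseless stochastic gradient descent. On a bounded time interval, the bounds do not depend on the width $n$, on the (small) learning rate, or on the training data. For learning rates above $n^{-1/2}$, the data may even be chosen by an adversary who sees the weights. The proof replaces topological invariance by an estimate on how much volume training can contract. At infinite width we also recover the full support of the pre-activations, without any backward diversity.
\end{abstract}

\section{Introduction}

In the mean field (MF) regime, the features of a wide neural network move by an amount of order one during training \cite{MMN18,CB18,NP20}. Their richness at initialization therefore says little about their richness later on. For deep networks with independent and identically distributed (i.i.d.) weights of order one, the intermediate layers in fact degenerate \cite{AOY19,NP20}.

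Pham and Nguyen \cite{PN20} avoided this by correlating the initial weights. They require the incoming and outgoing weights of a neuron to have jointly full support in a product of function spaces. Running the flow of a single neuron backward in time shows that this \emph{bidirectional diversity} persists. Hence the pre-activations have full support in $L^2$ and every layer is a universal approximator at every finite time. This is the property behind their global convergence theorem.

The present note asks whether that property really comes from the correlations. \emph{Can independent weights carry universal approximation through the depth of the network and through training?} We keep the network and the stochastic gradient descent (SGD) of \cite{PN20}, and give the intermediate weights independent Gaussian entries of order $\sqrt n$, where $n$ is the width. This is the maximal update parametrization ($\mu$P) of \cite{YH21}, in which all layers learn features. The answer is then positive in two senses. At finite width, every layer approximates any given target throughout training, with a readout whose norm is bounded independently of the width, the learning rate and the data (Theorem \ref{thm:main}). At infinite width, the pre-activations have full support after any number of steps of any size (Theorem \ref{thm:support}). The first result also applies to any bounded initialization, diverse or not, after a Gaussian perturbation of arbitrarily small operator norm.

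The closest earlier result is that of Chen, Yang, Zhao and Gu \cite{CYZG25}. They prove that under $\mu$P the features of a finite generic training set are linearly independent, at infinite width and after a fixed number of steps. Their activations may be unbounded, unlike ours. Their result gives no bound that survives as the learning rate tends to zero at a fixed training time, and it does not concern population data or supports. To our knowledge, Theorem \ref{thm:main} is the first non-degeneracy bound for noiseless training of all layers in this regime that is uniform in both the width and the learning rate. It does not require a continuous-time infinite-width limit, such as the one derived formally in \cite{BP22}, to exist.

Our main tool compares the law of the trained weights with the initial Gaussian law. Tsipory et al.\ \cite{TGH26} use a comparison of this kind to control the tangent kernel under Langevin dynamics, where it comes from the injected noise. Without noise, one can track the density through Jacobian determinants, as Duvenaud, Maclaurin and Adams \cite{DMA16} do to estimate entropy. That requires the SGD step to be invertible, which cannot be expected at a width-independent learning rate. The new ingredient here is that the failure of invertibility is confined to a sparse set of neurons, whose effect can be enumerated at small cost.

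\paragraph*{Organization.}
Section \ref{sec:setup} describes the network and its initialization. Section \ref{sec:main} states and proves the finite-width result. Section \ref{sec:limit} treats full support and global convergence at infinite width.

\paragraph*{Notations.}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_*$ for the sum of the singular values. The norm of $L^2(\PX)$ is $\|\cdot\|$. Scalar functions act on vectors entrywise, and $\odot$ is the entrywise product. The open $\delta$-neighborhood of a set $F$ is $F^\delta$. The letter $C$ denotes constants, not always the same, that depend only on the quantities $K,L,d,\sigma,T$ below. They can all be taken polynomial in $T$.

\section{Multilayer neural networks and their initialization}\label{sec:setup}

\subsection{Multilayer neural network}

The $L$-layer network of \cite{PN20}, with hidden widths equal to $n\ge d$, maps $x\in\R^d$ to $\hat y(x)=\varphi_L(H_L(x,1))$, where
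\[
H_1(x,j)=\langle \mathbf w_1(j),x\rangle,\qquad
H_i(x,j)=\frac1n\sum_{j'=1}^n\mathbf w_i(j',j)\,\varphi_{i-1}(H_{i-1}(x,j')),\quad i=2,\dots,L.
\]
We collect the weights in $\theta=(A_1,\dots,A_L)$, with
\[
A_1=n^{-1/2}\mathbf w_1\in\R^{n\times d},\qquad A_i=n^{-1}\mathbf w_i^\top\in\R^{n\times n}\ \ (1<i<L),\qquad A_L=n^{-1/2}\mathbf w_L^\top\in\R^{1\times n}.
\]
The space $\Theta$ of all $\theta$ carries the norm $|\theta|^2=\sum_i|A_i|^2$. For a sample $z=(x,y)$, a loss $\mathcal L\ge0$ and $1\le i<L$, the forward and backward passes are
\begin{align*}
a_0&=x,& H_i&=\sqrt n\,A_ia_{i-1},& a_i&=n^{-1/2}\varphi_i(H_i),\qquad H_L=A_La_{L-1},\\
g_L&=\partial_2\mathcal L(y,\hat y)\,\varphi_L'(H_L),& b_i&=A_{i+1}^\top g_{i+1},& g_i&=\varphi_i'(H_i)\odot b_i.
\end{align*}
In these variables the SGD of \cite{PN20}, with learning rate $\epsilon$ and schedules $\xi_i$, is
\begin{equation}\label{eq:sgd}
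A_i(k+1)=A_i(k)-\epsilon\,\xi_i(k\epsilon)\,g_i(k)\,a_{i-1}(k)^\top,\qquad i=1,\dots,L,
\end{equation}
where the passes are evaluated at $\theta(k)$ and $z(k)$.

Fix $K\ge1$. A \emph{data stream} is any deterministic sequence $z(k)=(x(k),y(k))$ with $|x(k)|\le K$. Random data independent of $\theta(0)$ are covered by conditioning. We test the network on a distribution $\mathcal P$ of $(X,Y)$, with input marginal $\PX$. The stream need not be related to $\mathcal P$.

\subsection{Initialization}

Fix $\sigma\in(0,K]$ and any $\bar\theta=(\bar A_i)_{i\le L}$ with $\|\bar A_i\|_{\op}\le K$. We draw
\[
\theta(0)\sim\gamma=\mathcal N\big(\bar\theta,\ \sigma^2n^{-1}I\big).
\]
For $\bar\theta=0$ the weights are independent: those of the first and last layers are $\mathcal N(0,\sigma^2)$, and the others are $\mathcal N(0,\sigma^2n)$. One may also take for $\bar\theta$ a network sampled from any square integrable neuronal embedding of \cite{PN20}, since its matrices $\bar A_i$ have Frobenius norms bounded in probability.

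Let $G=\{\theta:\|A_i\|_{\op}\le4K\text{ for all }i\}$. A standard Gaussian $p\times q$ matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ \cite{DS01}. Hence $\gamma(G^c)\le Le^{-n/2}$.

\section{Universal approximation throughout training}\label{sec:main}

\subsection{Main result: universal approximation at finite width}

For $f\in L^2(\PX)$ and $R>0$, the quality of the $i$-th layer is measured by
\[
\mathcal E_i(\theta;f,R)=\min_{|v|\le R}\big\|f-\langle v,a_i(\cdot;\theta)\rangle\big\|.
\]
This is the error of the best MF readout $\frac1n\sum_jc_j\varphi_i(H_i(\cdot,j))$ with $\frac1n\sum_jc_j^2\le R^2$.

\begin{assumption}\label{ass}
The following conditions hold.
\begin{enumerate}
\item Regularity:
\begin{itemize}
\item each $\varphi_i$ is $C^2$ with $|\varphi_i'|,|\varphi_i''|\le K$, and $|\varphi_i|\le K$ for $i<L$;
\item $\mathcal L$ is $C^2$ in its second variable, with $|\partial_2\mathcal L|,|\partial_2^2\mathcal L|\le K$ and $\E[\mathcal L(Y,0)]<\infty$;
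\item $|X|\le K$ almost surely, and $|\xi_i|\le K$.
\end{itemize}
\item Activations: $\varphi_1$ is real analytic, and $\varphi_i'$ has no zero for $2\le i\le L$.
\item Universal approximation: the functions $\varphi_1(\langle u,\cdot\rangle)$, $u\in\R^d$, span a dense subspace of $L^2(\PX)$.
\end{enumerate}
\end{assumption}

For example, one can take $\tanh$ in the hidden layers, the identity for $\varphi_L$, the logistic loss, and inputs with a nonzero constant coordinate. There is neither a diversity assumption nor a convergence assumption.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{ass} holds, and let $T>0$. There is $\epsilon_0=\epsilon_0(K,L,d,\sigma,T)>0$ with the following property. For every $f\in L^2(\PX)$ and $\eta>0$ there are $R$ and $n_0$ such that, for all $n\ge n_0$, all $\epsilon\le\epsilon_0$ and all $\bar\theta$:
\begin{itemize}
\item[(a)] For each data stream, with probability at least $1-e^{-n/4}$,
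\begin{equation}\label{eq:main}
\max_{k\le T/\epsilon}\ \max_{1\le i<L}\ \mathcal E_i(\theta(k);f,R)\le\eta.
\end{equation}
\item[(b)] If moreover $\epsilon\ge n^{-1/2}$, then on an event of probability at least $1-e^{-n/4}$, the bound \eqref{eq:main} holds for all data streams simultaneously.
\end{itemize}
\end{thm}

Part (b) covers data that depend on the weights in any way. The order $\sqrt n$ cannot be lowered. Indeed, if $L\ge3$ and $\mathbf w_2$ is centered Gaussian with variance $o(n)$, then $\|A_2(0)\|_{\op}\to0$, and every bounded readout of the second layer is asymptotically constant at time $0$.

The proof also shows that SGD stays away from suboptimal critical points. Write $\mathscr L(\theta)=\E[\mathcal L(Y,\hat y(X;\theta))]$, and let $\mathscr L_*$ be the infimum of $\E[\mathcal L(Y,\tilde y(X))]$ over all measurable $\tilde y$. We use the two cases of \cite{PN20}:
\begin{itemize}
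\item Case 1: $\mathcal L$ is convex in its second variable.
\item Case 2: $\mathcal L$ vanishes wherever $\partial_2\mathcal L$ does, and $Y$ is a function of $X$.
\end{itemize}

\begin{cor}\label{cor:gradient}
In either case, for every $T,\eta>0$ there are $q>0$ and $n_0$ such that (a) and (b) hold with \eqref{eq:main} replaced by
\[
\mathscr L(\theta(k))\ge\mathscr L_*+\eta\ \Longrightarrow\ |\nabla_{A_L}\mathscr L(\theta(k))|\ge q\qquad\text{for all }k\le T/\epsilon.
\]
\end{cor}

Let us explain the idea of the proof. A bound on the distance traveled by the weights cannot suffice. Given two inputs, let $v=a_1(x)-a_1(x')$ and replace $A_2$ by $A_2(I-vv^\top/|v|^2)$. This moves $\theta$ by $O(1)$, as training does, and all later layers then confuse $x$ with $x'$. So collapsed networks are within reach.

They occupy very little volume, however. Collapse up to an accuracy $\delta$ constrains a constant fraction of the $n$ neurons, and so it has probability $\delta^{cn}$ under $\gamma$. On the other hand, although $\Theta$ has dimension of order $n^2$, the singular values of the Hessian sum to $O(n)$. One thus expects training to increase probabilities by at most a factor $e^{Cn}$, which loses against $\delta^{cn}$ for a small constant $\delta$. The next result makes this precise.

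\begin{prop}\label{prop:volume}
Suppose the regularity assumption holds. There are $C$ and $\epsilon_0>0$ such that for $\epsilon\le\epsilon_0$, $\delta\in(0,1/2]$, any $F\subset\Theta$ and any data stream,
\begin{equation}\label{eq:volume}
\mathbb P\big(\theta(0)\in G,\ \theta(k)\in F\text{ for some }k\le T/\epsilon\big)\le e^{Cn}\,\delta^{-1-C\epsilon n}\,\gamma(F^\delta).
\end{equation}
If $\epsilon\ge n^{-1/2}$, the same bound holds for the union of these events over all data streams.
\end{prop}

Where measurability is in doubt, $\mathbb P$ means outer probability.

\subsection{Proof of Proposition \ref{prop:volume}}

\begin{proof}
We approximate SGD by finitely many invertible dynamics, chosen independently of $\theta(0)$.

\paragraph*{Step 1: A priori bounds.}
This step holds for any $\epsilon>0$. We have $|a_i|\le K$, $|g_L|\le K^2$, $|b_i|\le\|A_{i+1}\|_{\op}|g_{i+1}|$ and $|g_i|\le K|b_i|$. If $\theta(0)\in G$ and $k\le T/\epsilon$, then \eqref{eq:sgd} gives
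\[
\|A_i(k)\|_{\op}\le4K+TK^2\max_{m\le k}|g_i(m)|.
\]
By downward induction on $i$, there is $B\ge1$, polynomial in $T$, that bounds $\|A_i(k)\|_{\op}$, $|b_i(k)|$ and $|g_i(k)|$ for all such $k$ and all streams. In particular,
\begin{equation}\label{eq:speed}
|\theta(k)-\theta(k')|\le C_0\,\epsilon\,|k-k'|.
\end{equation}
Define the convex sets
\[
D_0=\{\theta:\max_i\|A_i\|_{\op}\le B\},\qquad D=\{\theta:\max_i\|A_i\|_{\op}<B+1\}.
\]
Note that $D_0^\delta\subset D$. Since $da_i=\diag(\varphi_i'(H_i))\,d(n^{-1/2}H_i)$, an upward induction gives the following fact.
\begin{itemize}
\item[(Lip)] On $D\times\{|x|\le K\}$, the maps $n^{-1/2}H_i$ and $a_i$ for $i<L$, and the map $H_L$, are bounded by $C$. Their derivatives in $(\theta,x)$ have operator norm at most $C$.
\end{itemize}

\paragraph*{Step 2: A clipped dynamics.}
Fix an odd $C^1$ function $\psi$ with $0\le\psi'\le1$, $|\psi|\le2$, and $\psi(s)=s$ for $|s|\le1$. For $M\ge1$ and $b\in\R^n$, put $\clip(b)=Mn^{-1/2}\psi(\sqrt n\,b/M)$. Given vectors $u_1,\dots,u_{L-1}\in\R^n$ of norm at most $KB$, modify the backward pass to
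\[
\tilde g_L=g_L,\qquad\tilde b_i=A_{i+1}^\top\tilde g_{i+1},\qquad\tilde g_i=\varphi_i'(H_i)\odot\clip(\tilde b_i)+u_i.
\]
For a fixed stream, the \emph{control} at step $m$ is $c=(u_i)_{i<L}$, and the passes use the sample $z(m)$. For the statement about all streams, the control is $c=((u_i)_{i<L},x,\tilde g_L)$, where $|x|\le K$ and $\tilde g_L\in[-K^2,K^2]$ is now a free number. In both cases the controls form a convex set. Let
\[
V_m(\theta,c)=\big(\xi_i(m\epsilon)\,\tilde g_ia_{i-1}^\top\big)_{i\le L}.
\]
We claim that for $\theta\in D$, with constants independent of $M$,
\begin{equation}\label{eq:derivative}
\|\partial_{(\theta,c)}V_m\|_{\op}\le C_1M,\qquad\|\partial_\theta V_m\|_*\le Cn.
\end{equation}

Clipping does not increase the absolute value of any entry, so $|\tilde b_i|,|\tilde g_i|\le C$. Differentiation gives
\begin{align*}
d\tilde g_i={}&\diag\big(\sqrt n\,\varphi_i''(H_i)\odot\clip(\tilde b_i)\big)\,d(n^{-1/2}H_i)\\
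&+\diag\big(\varphi_i'(H_i)\odot\psi'(\sqrt n\,\tilde b_i/M)\big)\big(dA_{i+1}^\top\,\tilde g_{i+1}+A_{i+1}^\top\,d\tilde g_{i+1}\big)+du_i.
\end{align*}
The first diagonal matrix has operator norm at most $2KM$. Its singular values sum to at most $K\sqrt n\sum_j|\tilde b_{i,j}|\le Kn|\tilde b_i|\le Cn$. The second diagonal matrix has operator norm at most $K$. The differentials $dA_{i+1}^\top\tilde g_{i+1}$, $d\tilde g_L$ and $da_{i-1}$ have operator norm at most $C$ and rank at most $n$. Downward induction and (Lip) therefore give
\[
\|\partial_{(\theta,c)}\tilde g_i\|_{\op}\le CM,\qquad\|\partial_\theta\tilde g_i\|_*\le Cn.
\]
Now \eqref{eq:derivative} follows from $d(\tilde g_ia_{i-1}^\top)=d\tilde g_i\,a_{i-1}^\top+\tilde g_i\,da_{i-1}^\top$.

We take $C_1\ge1$ and, from here on,
\[
M=\frac1{2C_1\epsilon},\qquad\epsilon_0=\frac1{2C_1B}.
\]
Then $M\ge B$, and $\epsilon V_m$ is $\frac12$-Lipschitz in $(\theta,c)$.

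\paragraph*{Step 3: Volume contraction for fixed controls.}
For fixed $c$, the $C^1$ map $\Psi=\mathrm{id}-\epsilon V_m(\cdot,c)$ is injective on $D$. The complex eigenvalues $\lambda$ of $\partial_\theta V_m$ satisfy $\epsilon|\lambda|\le1/2$, and $\sum|\lambda|\le\|\partial_\theta V_m\|_*$ by Weyl's inequality. Thus
\[
|\det\partial_\theta\Psi|\ge\prod_\lambda(1-\epsilon|\lambda|)\ge e^{-2\epsilon\sum|\lambda|}\ge e^{-C\epsilon n}.
\]
Moreover,
\[
|\Psi(\theta)-\bar\theta|^2-|\theta-\bar\theta|^2=-2\epsilon\sum_i\xi_i(m\epsilon)\,\tilde g_i^\top(A_i-\bar A_i)a_{i-1}+\epsilon^2|V_m|^2\le C\epsilon.
\]
So the density of $\gamma$ at $\Psi(\theta)$ is at least $e^{-C\epsilon n}$ times its density at $\theta$. By change of variables, $\gamma(\{\theta\in D:\Psi(\theta)\in E\})\le e^{C\epsilon n}\gamma(E)$ for every Borel set $E$.

Fix $k\le T/\epsilon$ and deterministic controls $c(0),\dots,c(k-1)$. Define
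\[
\tilde\theta(0)=\theta(0),\qquad\tilde\theta(m+1)=\tilde\theta(m)-\epsilon V_m(\tilde\theta(m),c(m)).
\]
Applying the last inequality $k$ times, we get
\begin{equation}\label{eq:fixed}
\mathbb P\big(\tilde\theta(m)\in D\text{ for all }m<k,\ \tilde\theta(k)\in E\big)\le e^{Cn}\gamma(E).
\end{equation}

\paragraph*{Step 4: Enumerating the controls.}
Let $\theta(0)\in G$. The true trajectory is the clipped trajectory with the random controls
\[
u_i(m)=\varphi_i'(H_i(m))\odot\big(b_i(m)-\clip(b_i(m))\big),
\]
supplemented by $x(m)$ and $g_L(m)$ in the case of all streams. We have $|u_i(m)|\le KB$. The entry $u_{i,j}(m)$ vanishes unless $|b_{i,j}(m)|>M/\sqrt n$. So $u_i(m)$ has at most
\[
s=B^2n/M^2=4C_1^2B^2\epsilon^2n\le n
\]
nonzero entries.

Put $\tau=2^{-k-1}\delta$, and fix a $\tau$-net of the set of controls with this sparsity. Replace each true control by a nearest point of the net, and let $\tilde\theta$ be the resulting trajectory. As long as $\tilde\theta(m)\in D$, the error $e_m=|\tilde\theta(m)-\theta(m)|$ satisfies $e_{m+1}\le\frac32e_m+\frac12\tau$. By induction,
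\begin{equation}\label{eq:shadow}
e_m\le\big((3/2)^m-1\big)\tau<\delta/2\quad\text{and}\quad\tilde\theta(m)\in D\qquad\text{for all }m\le k.
\end{equation}

For a fixed stream, the net can be chosen with at most $\big[(en/s)^s(C/\tau)^s\big]^{L-1}$ points, by first choosing the supports and then the values. Since $k\le T/\epsilon$, the logarithm of the number of control sequences is at most
\[
kLs\log\frac{Cn}{s\tau}\le C\epsilon n\Big(1+\log\frac1\epsilon+k+\log\frac1\delta\Big)\le Cn+C\epsilon n\log\frac1\delta.
\]
For all streams, there are $d+1$ more coordinates at each step. They add at most
\[
k(d+1)\log(C/\tau)\le C\epsilon^{-2}+C\epsilon^{-1}\log(1/\delta),
\]
which obeys the same bound when $\epsilon^2n\ge1$. By \eqref{eq:fixed}, \eqref{eq:shadow} and a union bound, in both cases
\begin{equation}\label{eq:onetime}
\mathbb P\big(\theta(0)\in G,\ \theta(k)\in F^{\delta/2}\big)\le e^{Cn}\delta^{-C\epsilon n}\gamma(F^\delta).
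\end{equation}

\paragraph*{Step 5: Concluding.}
Let $\ell=\lceil\delta/(2C_0\epsilon)\rceil$. If $\theta(0)\in G$ and $\theta(k)\in F$, then \eqref{eq:speed} gives $\theta(\ell\lfloor k/\ell\rfloor)\in F^{\delta/2}$. The interval $[0,T/\epsilon]$ contains at most $C/\delta$ multiples of $\ell$. Summing \eqref{eq:onetime} over them proves \eqref{eq:volume}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Parts (a) and (b) are proven together, each using its version of Proposition \ref{prop:volume}. Say that a set $F\subset\Theta$, specified for each $n$, is \emph{avoided} if the left-hand side of \eqref{eq:volume} is $O(e^{-n})$ as $n\to\infty$, uniformly in $\epsilon$, $\bar\theta$ and the stream. Finite unions of avoided sets are avoided, and so is $\Theta\setminus D_0$.

Decrease $\epsilon_0$ so that $C\epsilon_0\le1/16$ in \eqref{eq:volume}. For $n\ge16$, its right-hand side is then at most $(e^C\delta^{-1/8})^n\gamma(F^\delta)$. Consequently $F$ is avoided whenever
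\begin{equation}\label{eq:criterion}
\gamma(F^\delta)\le2^n(C_*\delta)^{n/4}\qquad\text{and}\qquad\delta\le(2e^{C+1})^{-8}C_*^{-2},
\end{equation}
for some $C_*\ge1$ and $\delta>0$. Below, $C_*$ may depend on a test function, but never on $\delta$, $n$ or $\bar\theta$.

For $r\in L^2(\PX)$, let
\[
Q_i(\theta;r)=\big|\E[r(X)a_i(X;\theta)]\big|=\Big(\frac1n\sum_{j=1}^n\big\langle r,\varphi_i(H_i(\cdot,j))\big\rangle^2\Big)^{1/2}.
\]
We prove two statements by induction on $i=1,\dots,L-1$.
\begin{itemize}
\item[(N$_i$)] For every $r\ne0$, there is $q>0$ such that $\{Q_i(\cdot;r)<q\}$ is avoided.
\item[(U$_i$)] For every $f$ and $\eta>0$, there is $R$ such that $\{\mathcal E_i(\cdot;f,R)>\eta\}$ is avoided.
\end{itemize}
Since $\gamma(G^c)\le Le^{-n/2}$, the statements (U$_i$) imply the theorem.

\paragraph*{Step 1: The first layer.}
We prove (N$_1$). The function $\Phi(u)=\E[r(X)\varphi_1(\langle u,X\rangle)]$ is real analytic on $\R^d$, because $X$ is bounded and $\varphi_1$ extends holomorphically near every compact interval. It is not identically zero, by the universal approximation assumption. Let $\rho=2\sqrt d\,B$ and $Z=\{u:|u|\le\rho,\ \Phi(u)=0\}$.

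By the uniformization theorem \cite[Theorem 0.1]{BM88}, a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper real analytic map. Hence $Z$ lies in finitely many Lipschitz images of cubes of dimension at most $d-1$. It follows that $Z^{3\delta}$ has Lebesgue measure $O(\delta)$. So a Gaussian vector with covariance $\sigma^2I_d$ and any mean lies in $Z^{3\delta}$ with probability at most $C_*\delta$.

Fix $\delta$ as in \eqref{eq:criterion}. By compactness, there is $q>0$ such that $|u|\le\rho$ and $|\Phi(u)|\le2q$ imply $u\in Z^\delta$. Put $F=D_0\cap\{Q_1(\cdot;r)<q\}$. Let $\theta\in F$ and $|\theta'-\theta|<\delta$, with first-layer weights $w_j$ and $w_j'$. Then
\[
\frac1n\sum_j|w_j|^2\le\frac{\rho^2}4,\qquad\frac1n\sum_j\Phi(w_j)^2\le q^2,\qquad\frac1n\sum_j|w_j-w_j'|^2\le\delta^2.
\]
By Markov's inequality, at least $n/4$ indices satisfy all of $|w_j|\le\rho$, $|\Phi(w_j)|\le2q$ and $|w_j-w_j'|\le2\delta$. For these indices, $w_j'\in Z^{3\delta}$. The $w_j'$ are independent under $\gamma$, so a union bound over the set of indices gives \eqref{eq:criterion}. This proves (N$_1$).

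\paragraph*{Step 2: From one test function to approximation.}
Assume (N$_i$). We first claim that, for every weakly compact $\mathcal R\subset L^2(\PX)\setminus\{0\}$,
\begin{equation}\label{eq:uniform}
\Big\{\inf_{r\in\mathcal R}Q_i(\cdot;r)<q\Big\}\text{ is avoided for some }q>0.
\end{equation}
Partition $\{|x|\le K\}$ into finitely many Borel cells $S_l$ of diameter at most $\beta$. Approximating $a_i$ by a constant on each cell and using (Lip), we get for $\theta\in D$
\[
|Q_i(\theta;r)-Q_i(\theta;r')|\le C\beta\|r-r'\|+K\sum_l|\langle r-r',\mathbf 1_{S_l}\rangle|.
\]
Let $q_r$ be given by (N$_i$). Since $\mathcal R$ is bounded and $\beta$ is arbitrary, each $r\in\mathcal R$ has a weak neighborhood in $\mathcal R$ on which the left-hand side is at most $q_r/2$, for all $n$ and all $\theta\in D$. A finite subcover gives \eqref{eq:uniform}, with $q$ the least of the corresponding numbers $q_r/2$.

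To prove (U$_i$) we may assume $\|f\|>\eta$. Apply \eqref{eq:uniform} to $\mathcal R=\{r:\|r\|\le1,\ \langle r,f\rangle\ge\eta\}$, and take $R=\|f\|/q$. Suppose $\mathcal E_i(\theta;f,R)>\eta$. Projecting $f$ onto the compact convex set $\{\langle v,a_i\rangle:|v|\le R\}$ yields a unit vector $r$ with
\[
\langle r,f\rangle>\eta+R\,Q_i(\theta;r).
\]
Then $r\in\mathcal R$ and $Q_i(\theta;r)<q$, so $\theta$ belongs to an avoided set. This proves (U$_i$).

\paragraph*{Step 3: Passing to the next layer.}
Assume (U$_{i-1}$), where $2\le i<L$. We prove (N$_i$) for $\|r\|=1$. The derivative $\varphi_i'$ has a constant sign. We treat the positive sign, the other being symmetric. Put $\Phi(h)=\langle r,\varphi_i\circ h\rangle$ for $h\in L^2(\PX)$, and
\[
\rho=2K(B+1),\qquad\kappa=\inf_{\|h\|\le\rho}\E\big[r(X)^2\varphi_i'(h(X))\big].
\]
By Markov's inequality and the integrability of $r^2$, there is $t$ with $\E[r^2\mathbf 1_{|h|>t}]\le1/2$ whenever $\|h\|\le\rho$. Hence $\kappa\ge\frac12\min_{[-t,t]}\varphi_i'>0$.

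Let $\eta'=\kappa/(2K)\le1/2$, and let $R$ be given by (U$_{i-1}$) for the target $r$ and the accuracy $\eta'/2$. It suffices to show that
\[
F=D_0\cap\{\mathcal E_{i-1}(\cdot;r,R)\le\eta'/2\}\cap\{Q_i(\cdot;r)<\delta\}
\]
is avoided for some $\delta>0$. By (Lip), if $CR\delta\le\eta'/2$, every point of $F^\delta$ satisfies
\[
\mathcal E_{i-1}(\cdot;r,R)\le\eta',\qquad Q_i(\cdot;r)\le C_2\delta,\qquad\frac1n\sum_j\|H_i(\cdot,j)\|^2\le\frac{\rho^2}4.
\]
At such a point, at least $n/2$ neurons $j$ satisfy
\begin{equation}\label{eq:bad}
\|H_i(\cdot,j)\|\le\rho,\qquad|\Phi(H_i(\cdot,j))|\le2C_2\delta.
\end{equation}

We now estimate the probability of \eqref{eq:bad} under $\gamma$. Condition on values of $A_1,\dots,A_{i-1}$ for which $\mathcal E_{i-1}(\cdot;r,R)\le\eta'$. Choose $|v|\le R$ such that $\tilde r=\langle v,a_{i-1}\rangle$ satisfies $\|\tilde r-r\|\le\eta'$. In particular $v\ne0$. The rows of $\sqrt nA_i$ are independent Gaussian vectors with covariance $\sigma^2I$. Write the $j$-th row as $w^\perp+sv$, with $w^\perp$ orthogonal to $v$. Then $s$ is independent of $w^\perp$ and has density at most $R/\sigma$. Also $H_i(\cdot,j)=h+s\tilde r$, where $h=\langle w^\perp,a_{i-1}\rangle$.

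The set $\{s:\|h+s\tilde r\|\le\rho\}$ is an interval, and on it
\[
\frac d{ds}\Phi(h+s\tilde r)=\E\big[r\,\tilde r\,\varphi_i'(h+s\tilde r)\big]\ge\kappa-K\eta'=\frac\kappa2.
\]
So \eqref{eq:bad} confines $s$ to an interval of length at most $8C_2\delta/\kappa$. Its conditional probability is at most $C_*\delta$, with $C_*=\max\{1,8C_2R/(\sigma\kappa)\}$. By independence of the rows, $\gamma(F^\delta)\le2^n(C_*\delta)^{n/2}$ when $C_*\delta\le1$. For small $\delta$ this gives \eqref{eq:criterion}, which proves (N$_i$) and completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gradient}]
For $h\in L^1(\PX)$, define
\[
J(h)=\E[\mathcal L(Y,\varphi_L(h(X)))],\qquad r_h(x)=\E\big[\partial_2\mathcal L(Y,\varphi_L(h(x)))\,\big|\,X=x\big]\,\varphi_L'(h(x)).
\]
The map $J$ is Lipschitz on $L^1(\PX)$, and $|r_h-r_{h'}|\le C|h-h'|$ almost everywhere. As in \cite{PN20},
\begin{equation}\label{eq:optimal}
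r_h=0\quad\Longrightarrow\quad J(h)=\mathscr L_*.
\end{equation}
Indeed, $\varphi_L'$ has no zero, so the conditional mean of $\partial_2\mathcal L$ vanishes. In Case 1, the tangent inequality, averaged given $X$, proves optimality. In Case 2, the loss is zero almost surely.

By (Lip) and the Arzel\`a--Ascoli theorem, the functions $H_L(\cdot;\theta)$ with $\theta\in D_0$ lie in a set $\mathcal H$ that is compact in the uniform norm and independent of $n$. The set $\mathcal R=\{r_h:h\in\mathcal H,\ J(h)\ge\mathscr L_*+\eta\}$ is compact in $L^2(\PX)$, and it excludes $0$ by \eqref{eq:optimal}. Finally $|\nabla_{A_L}\mathscr L(\theta)|=Q_{L-1}(\theta;r_h)$ for $h=H_L(\cdot;\theta)$, so \eqref{eq:uniform} applies.
\end{proof}

\begin{rem}
The constant $R$ is not explicit in general, since the universal approximation assumption is qualitative. The proof does give a rate when $\PX$ is uniform on $N$ linearly independent inputs and the hidden activations are $\tanh$. Let $\lambda_i=\min_{\|r\|=1}Q_i(\cdot;r)$. Then $N\lambda_i^2$ is the least eigenvalue of the Gram matrix of the $i$-th layer, and $\lambda_0>0$ is deterministic. Suppose $\{\lambda_{i-1}<q_{i-1}\}$ is avoided, with $q_{i-1}\le1$. Then Step 3 applies to every unit $r$, also for $i=1$, with $R=1/q_{i-1}$ and $\kappa\ge e^{-2\rho\sqrt N}$. It allows $\delta=e^{-C\sqrt N}q_{i-1}^2$, and Step 2 gives $q_i=\delta/2$. Thus, for large $n$ and with probability at least $1-e^{-n/4}$, the least eigenvalue at every layer stays above $\exp(-\mathrm{poly}(T))$ up to time $T$.
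\end{rem}

\section{Connection to the infinite-width limit}\label{sec:limit}

The volume estimate prevents the neurons from concentrating on a thin set. It does not show that they come near every function, which is the conclusion drawn from bidirectional diversity in \cite{PN20}. We now prove that conclusion for i.i.d.\ weights, in the limit $n\to\infty$ at a fixed step.

\begin{thm}\label{thm:support}
Suppose Assumption \ref{ass} holds and $\bar\theta=0$. Fix any $\epsilon>0$, any data stream and any $k\ge0$. For $1\le i<L$, the empirical law $\frac1n\sum_j\delta_{H_i(\cdot,j;\theta(k))}$ converges weakly, in probability, to a deterministic law $\mu_{i,k}$ on $L^2(\PX)$. The support of $\mu_{1,k}$ contains all linear functions, and
\[
\supp\mu_{i,k}=L^2(\PX),\qquad i=2,\dots,L-1.
\]
\end{thm}

Here the dynamics of a single neuron has memory and need not be invertible, so the time reversal of \cite{PN20} is unavailable. We use a fixed point argument instead, in the spirit of the topological arguments for the first layer in \cite{CB18,PN21}. It involves only neurons whose backward Gaussian signal is close to zero, and so it needs no backward diversity.

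We rely on Yang's master theorem (\cite[Theorems 2.10 and E.15]{Yan20}, \cite[Theorem 7.4]{YH21}), in the following form. Start from vectors in $\R^n$ with i.i.d.\ Gaussian entries and independent matrices $W$ with i.i.d.\ $\mathcal N(0,\sigma^2/n)$ entries. Perform a fixed finite sequence of operations of three kinds: multiplying a vector by some $W$ or $W^\top$; applying entrywise a pseudo-Lipschitz function of earlier vectors and scalars; and averaging the entries of a vector to obtain a scalar. Then, almost surely, the scalars converge to constants, and the joint empirical law of the entries of the vectors $p$ converges to the law of random variables $Z^p$ with these properties.
\begin{itemize}
\item Entrywise functions act on the $Z^p$ in the same way, with the scalars replaced by their limits.
\item $Z^{Wp}$ is the sum of a variable $\hat Z^{Wp}$ and a deterministic linear combination of those $Z^{p'}$ for which $W^\top p'$ was computed earlier. The same holds with $W$ and $W^\top$ exchanged.
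\item The family $(\hat Z^{Wp})_p$ is centered Gaussian with covariance $\sigma^2\E[Z^pZ^{p'}]$. The families of distinct matrices, with $W$ and $W^\top$ counted as distinct, are independent of each other and of the initial vectors.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:support}]
We first describe the limiting neuron and then find its support.

\paragraph*{Step 1: The limiting neuron.}
Write each $A_i(m)$ as $A_i(0)$ plus the rank-one updates in \eqref{eq:sgd}. Then $k$ steps of SGD, followed by forward passes on finitely many test inputs, form a computation of the above kind. Fix a layer $i$. Let $h_m$, $\beta_m$ and $h(x)$ be the variables attached to $H_i(m)$, $\sqrt n\,b_i(m)$ and $H_i(x;\theta(k))$. For deterministic coefficients $\alpha,\alpha'$, they satisfy
\begin{align}
h_m&=\chi_m+\sum_{l<m}\alpha_{ml}\,\beta_l\varphi_i'(h_l),\qquad\beta_m=\zeta_m+\sum_{l\le m}\alpha'_{ml}\,\varphi_i(h_l),\qquad m<k,\label{eq:neuron}\\
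h(x)&=\chi(x)+\sum_{l<k}\alpha_l(x)\,\beta_l\varphi_i'(h_l).\nonumber
\end{align}
The centered Gaussian family $\chi=(\chi_{<k},\chi(\cdot))$ comes from $A_i(0)$. The centered Gaussian vector $\zeta=(\zeta_m)_{m<k}$ comes from $A_{i+1}(0)$, so it is independent of $\chi$. For $i=1$ we have $\chi_m=\langle w,x(m)\rangle$ and $\chi(x)=\langle w,x\rangle$, with $w\sim\mathcal N(0,\sigma^2I_d)$. For $i\ge2$, writing $h^-$ for the process of the previous layer,
\begin{equation}\label{eq:cov}
\E[\chi(x)\chi(x')]=\sigma^2\,\E\big[\varphi_{i-1}(h^-(x))\,\varphi_{i-1}(h^-(x'))\big].
\end{equation}

The test passes use no transposes, so these descriptions are consistent as the set of test inputs varies. By (Lip), with $T\ge k\epsilon$, the process $h(\cdot)$ is Lipschitz in mean square at every layer. Hence so is $\chi(\cdot)$, and we may regard $\chi$ as a Gaussian element of $\R^k\times L^2(\PX)$. Let $e_1,\dots,e_p$ be an orthonormal basis of the span of the random variables $\beta_l\varphi_i'(h_l)$, $l<k$. Then
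\begin{equation}\label{eq:finite}
h(\cdot)=\chi(\cdot)+\sum_{l=1}^pc_l(\cdot)\,e_l(\chi_{<k},\zeta),
\end{equation}
where $c_l(x)=\E[(h(x)-\chi(x))e_l]$ is continuous. By \eqref{eq:neuron}, $e=(e_l)_{l\le p}$ is given by a continuous function on $\R^k\times\R^k$. Since $\varphi_i$ and $\varphi_i'$ are bounded, $e(\cdot,0)$ takes values in a cube $[-\Lambda,\Lambda]^p$.

Let $\mu_{i,k}$ be the law of \eqref{eq:finite}. Partition the input ball into finitely many cells of diameter at most $\delta$, and replace each function by its value at one point of each cell. On $G$, this moves both the empirical law and $\mu_{i,k}$ by $O(\delta)$ in Wasserstein distance. For a fixed partition, the master theorem gives convergence. Letting $\delta\to0$ proves the asserted weak convergence.

\paragraph*{Step 2: The first layer.}
For $i=1$ we have $h(x)=\langle w',x\rangle$, where
\[
w'=w-\epsilon\sum_{l<k}\xi_1(l\epsilon)\,\beta_l\varphi_1'(h_l)\,x(l).
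\]
At $\zeta=0$, the map $w\mapsto w'$ is the identity plus a bounded continuous map. It is onto $\R^d$ by Brouwer's theorem. The support of $(w,\zeta)$ contains $\R^d\times\{0\}$, and $w'$ is continuous in $(w,\zeta)$. So $w'$ has full support.

\paragraph*{Step 3: The deeper layers.}
Let $i\ge2$, and assume the claim for the previous layer. The support $S$ of $\chi$ is a closed linear subspace of $\R^k\times L^2(\PX)$. Let $\pi$ be the projection onto the second factor. We show that $\pi S$ is dense.

Suppose $r\perp\pi S$. By \eqref{eq:cov}, $\E[\langle r,\varphi_{i-1}\circ h^-\rangle^2]=0$. By continuity, $r\perp\varphi_{i-1}\circ h$ for every $h\in\supp\mu_{i-1,k}$. If $i=2$, universal approximation gives $r=0$. If $i>2$, choose numbers $t,t'$ with $\varphi_{i-1}(t)\ne\varphi_{i-1}(t')$. Comparing $h=t\mathbf 1_E+t'\mathbf 1_{E^c}$ with $h=t'$ shows that $r\perp\mathbf 1_E$ for every Borel set $E$, so again $r=0$.

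Now fix $f\in L^2(\PX)$ and $\eta>0$. Choose $s_0,\dots,s_p\in S$ with $\|\pi s_0-f\|\le\eta$ and $\|\pi s_l-c_l\|\le\eta$ for $l\ge1$. For $t\in[-\Lambda,\Lambda]^p$, put $s(t)=s_0-\sum_lt_ls_l\in S$. Brouwer's theorem provides $t$ with $t=e(s(t)_{<k},0)$. At the point $(\chi,\zeta)=(s(t),0)$, the right-hand side of \eqref{eq:finite} equals
\[
\pi s_0+\sum_{l=1}^pt_l\,(c_l-\pi s_l),
\]
which is within $(1+p\Lambda)\eta$ of $f$. That point belongs to the support of $(\chi,\zeta)$ by independence, and \eqref{eq:finite} is continuous. So its image belongs to $\supp\mu_{i,k}$. Since $p$ and $\Lambda$ do not depend on $\eta$, we conclude that $f\in\supp\mu_{i,k}$.
\end{proof}

The global convergence argument of \cite{PN20} now carries over to i.i.d.\ weights. Let $L\ge3$, and let $\bar H_k$ be the deterministic limit of $H_L(\cdot;\theta(k))$ as $n\to\infty$. With $J$ and $r_h$ as in the proof of Corollary \ref{cor:gradient}, put
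\[
\Gamma_k=\operatorname*{ess\,sup}_{h\sim\mu_{L-1,k}}\big|\E\big[r_{\bar H_k}(X)\,\varphi_{L-1}(h(X))\big]\big|.
\]
This is the largest population gradient of an output weight, the quantity that \cite{PN20} assumes to vanish with time.

\begin{cor}\label{cor:global}
In the setting of Theorem \ref{thm:support}, and in Case 1 or Case 2, suppose that $\bar H_k$ converges in $L^1(\PX)$ and that $\Gamma_k\to0$. Then
\[
\lim_{k\to\infty}\lim_{n\to\infty}\mathscr L(\theta(k))=\mathscr L_*,
\]
where the inner limit is in probability.
\end{cor}

\begin{proof}
By Theorem \ref{thm:support} and continuity, $\Gamma_k$ is a supremum over all $h\in L^2(\PX)$. Testing with the indicators of $\{r_{\bar H_k}>0\}$ and of its complement gives
\[
2\Gamma_k\ge|\varphi_{L-1}(1)-\varphi_{L-1}(0)|\ \E|r_{\bar H_k}(X)|.
\]
So the limit $\bar H$ of $\bar H_k$ has $r_{\bar H}=0$, and $J(\bar H_k)\to J(\bar H)=\mathscr L_*$ by \eqref{eq:optimal}. By (Lip), $H_L(\cdot;\theta(k))$ converges to $\bar H_k$ uniformly in probability, so the inner limit is $J(\bar H_k)$.
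\end{proof}

Like the theorem of \cite{PN20}, Corollary \ref{cor:global} rests on a strong convergence assumption, which we do not remove. The other results of this note need no such assumption, but they concern finite training times.

\end{document}
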